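# Nonseparable Individual and Time Effects in Nonlinear Panel Models with Large $N$, $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop fixed effects inference for static and dynamic panel models in which vectors of individual and time effects enter an analytic likelihood in an arbitrary way. Suppose that each set of effects would pose a regular estimation problem if the other were known, and that the effects are continuously distributed. We show that, for almost every value of the common parameter, identification implies that the fixed effects estimator is $\sqrt{NT}$-consistent and asymptotically normal, with a bias that is the sum of two one-way biases. A single correction delivers efficient inference in all such models. It requires neither concavity nor a normalization of the effects. The conclusion is false for degenerate effects: the estimation error can be of order arbitrarily close to $(NT)^{-3/8}$, although every parameter is identified and a $\sqrt{NT}$-consistent estimator exists.

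## 1 Introduction

Fixed effects estimators of nonlinear panel models with individual and time effects have a distribution theory only for special functional forms. Fernández-Val and Weidner (2016), hereafter FW, obtained one for concave log-likelihoods that depend on the effects through $\alpha_i+\gamma_t$. They found a bias $B/T+D/N$ and showed how to remove it. FW stated their model for a general density $f(y\mid x,\beta,\alpha_i,\gamma_t)$, and named two obstacles to treating it: proving that the estimated effects are consistent, and controlling their Hessian. In this paper we remove both obstacles for analytic densities, whatever the dimension of the effects and however they interact.

The difficulty is that in a general model one does not know what to normalize. Additive effects can be shifted, and interactive effects can be transformed linearly. In other models the unidentified transformations may be nonlinear, may depend on $\beta$, or may not exist. The Hessian might also have nearly null directions that correspond to no transformation at all, and the likelihood might have distant maxima.

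We show that none of this has to be analyzed model by model. Our structural condition concerns only the two *one-way* problems, in which one set of effects is known. If it holds and the effects are continuously distributed, then for almost every $\beta$ there are just two possibilities. Either $\beta$ is not identified, or all of the following are true.

1. The null directions of the information matrix are generated by exact symmetries of the model, and its other eigenvalues are bounded away from zero.
2. Up to a symmetry, every effect is estimated as precisely as if all other parameters were known.
3. The estimators of $\beta$ and of average partial effects (APEs) are asymptotically normal with bias $B/T+D/N$.
4. One formula, evaluated at any maximizer of the likelihood, removes the bias and gives efficient inference on $\beta$.

We also show that the condition on the distribution of the effects cannot be dropped. In a Gaussian example without true heterogeneity, the noise in the estimated effects produces a random error of larger order than $1/T+1/N$.

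**Literature review.** Hahn and Newey (2004) and Hahn and Kuersteiner (2011) treat general likelihoods with individual effects only. With two-way effects, the additive theory of FW has been extended to additive heterogeneity in several coefficients (Leng, Mao and Sun, 2023) and to integrated likelihoods (Yan et al., 2026). Inner products are covered by Bai (2009), Chen, Fernández-Val and Weidner (2021), Wang (2022), and Li et al. (2023). These results use the explicit form of the interaction. For distance models, Shalizi and Asta (2017) prove consistency up to isometry, and Chen, Chen and Zhang (2026) obtain rates under assumed local identification and global separation conditions.

Fernández-Val and Weidner (2018) derive the bias formula for general two-way models heuristically. We prove that formula, and show that it can fail. Two recent approaches are complementary. Bonhomme, Jochmans and Weidner (2026) orthogonalize general likelihoods, taking convergence rates for the effects as an input. Freeman and Kristensen (2026) allow an unknown interaction in linear regression.

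Some of our ideas have precedents elsewhere. The generic equivalence of local identification and nonsingular information goes back to Rothenberg (1971). Its geometric counterpart appears in rigidity theory, as do the use of Sard's theorem and the exceptional role of degenerate configurations (Asimow and Roth, 1978; Bolker and Roth, 1980; Connelly, 2005). Those results concern a fixed number of parameters. We need bounds that are uniform in $N$ and $T$, with an exceptional set that does not depend on the effects.

**Outline of the paper.** Section 2 presents the model and estimators. Section 3 discusses the argument informally. Section 4 states the asymptotic theory, and Section 5 the counterexample. All proofs are in the Appendix.

## 2 Model and Estimators

### 2.1 Model

We observe $(Y_{it},X_{it})$ for $i\le N$ and $t\le T$, generated sequentially by

$$
Y_{it}\mid X_{i1},\dots,X_{it},Y_{i1},\dots,Y_{i,t-1}\ \sim\ f(\cdot\mid X_{it},\theta^0_{it}),\qquad \theta^0_{it}=(\beta^0,\alpha_i^0,\gamma_t^0).
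\tag{2.1}
$$

The covariates may include lagged outcomes. All probabilities are conditional on the effects. The known density $f(y\mid x,\theta)$ is defined for $\theta=(\beta,a,c)$ in $\mathcal B^\circ\times\mathcal A^\circ\times\mathcal G^\circ$, a product of connected open subsets of $\mathbb R^k$, $\mathbb R^p$ and $\mathbb R^q$.

We use three running examples.

**Example 1 (Index model).** Let $f=f_0(y\mid x'\beta+\pi(a,c))$, where $f_0$ is the probit, logit or Poisson family and $\pi$ is any known analytic function. The choices $a+c$ and $a'c$ give additive and interactive effects.

**Example 2 (Heteroskedastic probit).** Let the success probability be
$\Phi\big((x_1+x_2'\beta+a_1+c_1)\,e^{a_2+c_2}\big)$, so that both the location and the scale of the error have individual and time effects.

**Example 3 (Complementarity).** Let the log output of worker $i$ with partner $t$ be normal with variance $\beta_2$ and CES mean $\beta_1^{-1}\log(e^{\beta_1\alpha_i}+e^{\beta_1\gamma_t})$, where $\beta_1<0$. Here the parameter of interest governs the interaction itself.

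### 2.2 Fixed effects estimators

Let $\mathcal B,\mathcal A,\mathcal G$ be compact convex subsets of $\mathcal B^\circ,\mathcal A^\circ,\mathcal G^\circ$, and let $\ell_{it}(\theta)=\log f(Y_{it}\mid X_{it},\theta)$. Write $\operatorname{av}_i$, $\operatorname{av}_t$ and $\operatorname{av}_{it}$ for averages over the indicated indexes. The fixed effects estimator of $\psi^0=(\beta^0,\alpha^0,\gamma^0)$ is any measurable choice of

$$
\widehat\psi\in\operatorname*{argmax}_{\mathcal B\times\mathcal A^N\times\mathcal G^T}\ \operatorname{av}_{it}\ell_{it}(\beta,\alpha_i,\gamma_t).
\tag{2.2}
$$

No normalization is imposed. For a known scalar function $\Delta$, the target and its estimator are

$$
\delta=\operatorname{av}_{it}\Delta(X_{it},\theta^0_{it}),\qquad \widehat\delta=\operatorname{av}_{it}\Delta(X_{it},\widehat\theta_{it}).
$$

This covers sample APEs and, when $\Delta$ is a linear function of $\beta$, the common parameters.

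### 2.3 Symmetries

A *symmetry at $\beta$* on $K_1\times K_2$ is a pair $h$ of continuous maps $h_1:K_1\to\mathcal A^\circ$ and $h_2:K_2\to\mathcal G^\circ$ such that

$$
f(\cdot\mid\cdot,\beta,h_1(a),h_2(c))=f(\cdot\mid\cdot,\beta,a,c)\quad\text{for all }(a,c)\in K_1\times K_2 .
$$

Let $\mathfrak k(\beta)$ be the vector space of triples $(b,u,v)$, with $b\in\mathbb R^k$ and continuous $u:\mathcal A^\circ\to\mathbb R^p$ and $v:\mathcal G^\circ\to\mathbb R^q$, that solve

$$
b'\partial_\beta f+u(a)'\partial_af+v(c)'\partial_cf=0\quad\text{for all }y,x,a,c .
\tag{2.3}
$$

Let $\mathfrak g(\beta)$ be its subspace with $b=0$. The flows of elements of $\mathfrak g(\beta)$ are symmetries, so $\dim\mathfrak g(\beta)$ counts the normalizations that the model needs.

This dimension is $1$ for additive effects, $R^2$ for $R$ factors, and $2$ in Example 2. In Example 3, $\mathfrak g(\beta)$ is spanned by $(0,e^{-\beta_1a},-e^{-\beta_1c})$ and moves with $\beta$. For a probit with index $x_1'\beta+a+c+x_2ac$ the dimension is zero, and imposing the customary $\alpha_1=0$ would misspecify the model.

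## 3 Incidental Parameter Problem and Bias Corrections

This section is informal. It is not used in the proofs.

### 3.1 Why the one-way problems suffice

A uniform law of large numbers shows that the fitted densities are close to the true ones on average. In the limit, the true and estimated effects are therefore linked by a relation that preserves $f$. One-way regularity forces this relation to be a symmetry. Undoing it gives a maximizer that is uniformly close to the truth.

Next consider a direction in which the information is nearly zero. Its $i$th component is determined by a smooth average of its time components, so it is close to a function of $\alpha_i^0$. The same holds for the time components, and the limiting functions solve (2.3) on the support of the effects. If this support has positive volume, analyticity extends the solution everywhere, and its flow leaves the likelihood *exactly* constant. Nearly flat directions are thus harmless.

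In the remaining directions, the errors in $\widehat\gamma_t$ average out in the equation for $\widehat\alpha_i$, and conversely. Each set of effects then contributes its own one-way bias.

### 3.2 Illustrative example

Let $Y_{it}\sim\mathcal N(\pi(\alpha_i,\gamma_t),\beta)$ and $\delta=\beta^0$. Formulas (4.2) and (4.3) below give $B=-p\beta^0$ and $D=-q\beta^0$. Hence $\widehat\beta\,(1+p/T+q/N)$ is correctly centered, regardless of the shape of $\pi$ and of the number of normalizations.

## 4 Asymptotic Theory for Bias Corrections

### 4.1 Identification and information

**Assumption 4.1 (Likelihood).**

(i) *Smoothness.* Outcomes and covariates take values in separable metric spaces, which carry a $\sigma$-finite measure $\lambda_Y$ and a probability measure $\lambda_X$, both of full support. The function $f$ is a positive density with respect to $\lambda_Y$. It and its $\theta$-derivatives up to order four are continuous in $(y,x,\theta)$. The identity $\int f\,d\lambda_Y=1$ can be differentiated three times under the integral.

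(ii) *Analyticity.* The map $\theta\mapsto s(\theta):=\sqrt{f(\cdot\mid\cdot,\theta)}$ into $L^2(\lambda_Y\otimes\lambda_X)$ is real analytic.

(iii) *One-way regularity.* For all $\beta\in\mathcal B^\circ$, $a,\bar a\in\mathcal A^\circ$ and $u\in\mathbb R^p$: if $s(\beta,a,\cdot)=s(\beta,\bar a,\cdot)$ on $\mathcal G^\circ$ then $a=\bar a$, and if $u'\partial_as(\beta,a,\cdot)=0$ on $\mathcal G^\circ$ then $u=0$. The same holds with the roles of $a$ and $c$ exchanged.

Call a nonempty compact set *thick* if each of its nonempty relatively open subsets has positive Lebesgue measure.

**Assumption 4.2 (Data).**

(i) *Asymptotics.* $T=T(N)$ and $N/T\to\kappa^2\in(0,\infty)$.

(ii) *Sampling.* Model (2.1) holds, and the series $\{(Y_{it},X_{it})\}_t$ are independent across $i$. Their strong mixing coefficients decay faster than every power of the lag, uniformly in $i$ and $N$. For some $\eta>0$, $P(X_{it}\in\cdot)\ge\eta\lambda_X$ for all $i,t,N$.

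(iii) *Moments.* On $\mathcal B\times\mathcal A\times\mathcal G$, $\ell_{it}$ and its derivatives up to order four are bounded in absolute value by $M_{it}=M(Y_{it},X_{it})\ge1$. Each moment of $M_{it}$ is bounded uniformly in $i,t,N$.

(iv) *Effects.* The empirical distributions of $\alpha_i^0$ and $\gamma_t^0$ converge weakly to $\mu$ and $\nu$. Their supports $A$ and $\Gamma$ contain all the effects, and $\{\beta^0\}\times A\times\Gamma$ lies in the interior of $\mathcal B\times\mathcal A\times\mathcal G$.

(v) *Heterogeneity.* $A$ and $\Gamma$ are thick.

**Remark 1 (Assumptions).** Assumption 4.1(iii) says that $\alpha_i$ would be identified, with nonsingular information, if $\beta$ and the time effects were known, and conversely. Assumption 4.2(v) holds if $\mu$ and $\nu$ have densities, and it permits atoms inside the support. We impose no stationarity, and the covariates may depend on the effects. FW need fewer moments, and need neither analyticity, thick supports, nor the lower bound on the covariate distribution. Our theorems therefore do not replace theirs in the additive concave case.

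We call $\beta^0$ *identified* if there are no $\bar\beta\in\mathcal B\setminus\{\beta^0\}$ and continuous maps $g_1:A\to\mathcal A$, $g_2:\Gamma\to\mathcal G$ such that

$$
s(\bar\beta,g_1(a),g_2(c))=s(\beta^0,a,c)\quad\text{on }A\times\Gamma .
$$

If such maps exist, two values of $\beta$ generate the same distribution of the data for all $N$ and $T$.

We call a value $\beta^*$ *stable* if its symmetries persist, in the following sense.

- **(S1)** Every symmetry at $\beta^*$ on a product of thick sets extends to a family $h_\beta$ of symmetries at $\beta$. The family is defined for $\beta$ near $\beta^*$ on fixed open neighborhoods of those sets, and is jointly analytic in all its arguments.
- **(S2)** $\dim\mathfrak k(\beta)$ and $\dim\mathfrak g(\beta)$ are constant near $\beta^*$.

Stability is a property of $f$ alone. It does not involve the true effects.

For $w=(b,u_1,\dots,u_N,v_1,\dots,v_T)$, put

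$$
w_{it}=(b,u_i,v_t),\qquad \langle w,d\rangle=\operatorname{av}_{it}w_{it}'d_{it},\qquad\|w\|^2=\langle w,w\rangle,\qquad\|w\|_\infty=\max_{it}|w_{it}|.
$$

The symbol $\partial$ denotes the gradient in $\theta$, and functions without an argument are evaluated at $\theta^0_{it}$. The information matrix of all the parameters corresponds to the form

$$
Q(w,d)=\operatorname{av}_{it}w_{it}'J_{it}d_{it},\qquad J_{it}=E[\partial\ell_{it}\,\partial\ell_{it}'].
$$

Let $\mathfrak g_N$ be the space of vectors with $w_{it}=(0,u(\alpha_i^0),v(\gamma_t^0))$ for some $(0,u,v)\in\mathfrak g(\beta^0)$.

**Theorem 4.1 (Identification implies regularity).** *Let Assumption 4.1 hold.*

*(i) Lebesgue-almost every $\beta\in\mathcal B^\circ$ is stable, and $\dim\mathfrak g(\beta)\le pq$ for every $\beta$.*

*(ii) Let Assumption 4.2 also hold, and let $\beta^0$ be stable and identified. Then there is $c_0>0$ such that, for all large $N$, the null space of $Q$ is $\mathfrak g_N$ and $Q(w,w)\ge c_0\|w\|^2$ for all $w\perp\mathfrak g_N$.*

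**Remark 2 (Exceptional values).** Some exceptional set is unavoidable: with index $x\beta^3+a+c$, the value $\beta=0$ is identified but has zero information. If the symmetries and $\mathfrak k(\beta)$ do not depend on $\beta$, then every value is stable, by Lemma B.3(a).

**Examples 1–3 (continued).** Let the covariates have compact support that is not contained in an affine hyperplane.

In Example 1, the density determines $\beta$ and $\pi(a,c)$. Assumption 4.1 holds as soon as $\pi$ has the property that part (iii) asks of $s$. In Example 2, the density determines $\beta$ and $a+c$, and Assumption 4.1 holds. In both examples every $\beta$ is stable and identified.

In Example 3, Assumption 4.1 holds because the mean has a positive derivative in each effect. Identification follows because $(e^{\beta_1a}+e^{\beta_1c})^r$ is not additive on a product of thick sets for any positive $r\ne1$. The results below thus apply at almost every $\beta^0$, without any calculation of the Hessian.

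### 4.2 Asymptotic distribution of the estimators

Define the one-way information matrices and linearized errors by

$$
J_i^a=\operatorname{av}_tE[\partial_a\ell_{it}\partial_a\ell_{it}'],\qquad u_i^*=(J_i^a)^{-1}\operatorname{av}_t\partial_a\ell_{it},
$$

$$
J_t^c=\operatorname{av}_iE[\partial_c\ell_{it}\partial_c\ell_{it}'],\qquad v_t^*=(J_t^c)^{-1}\operatorname{av}_i\partial_c\ell_{it}.
$$

**Theorem 4.2 (Asymptotic distribution of the effects).** *Under the conditions of Theorem 4.1(ii), with probability approaching one there is a symmetry $h$ at $\widehat\beta$ such that, for every $\epsilon>0$,*

$$
\max_i|h_1(\widehat\alpha_i)-\alpha_i^0-u_i^*|+\max_t|h_2(\widehat\gamma_t)-\gamma_t^0-v_t^*|=O_P(N^{-3/4+\epsilon}).
$$

*For each $i$ and $t$, the vectors $(TJ_i^a)^{1/2}u_i^*$ and $(NJ_t^c)^{1/2}v_t^*$ are asymptotically standard normal.*

An average can only be estimated if it does not depend on the normalization, which motivates the next assumption.

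**Assumption 4.3 (Partial effects).** $\Delta(x,\theta)$ is three times continuously differentiable in $\theta$. The derivatives of $\Delta_{it}(\theta)=\Delta(X_{it},\theta)$ up to order three are bounded by $M_{it}$ on $\mathcal B\times\mathcal A\times\mathcal G$. For every $\beta$ and every symmetry $h$ at $\beta$ on a product of open sets, $\Delta(x,\beta,h_1(a),h_2(c))=\Delta(x,\beta,a,c)$.

Let $z$ solve

$$
Q(z,d)=\Lambda(d):=\operatorname{av}_{it}E[\partial\Delta_{it}]'d_{it}\quad\text{for all }d .
\tag{4.1}
$$

We show that a solution exists, and that $U_{it}=z_{it}'\partial\ell_{it}$ is the same for all solutions. Put $\sigma^2=\operatorname{av}_{it}EU_{it}^2$ and $V_{it}^a=\partial_{aa}\ell_{it}+\partial_a\ell_{it}\partial_a\ell_{it}'$, and define $V^c_{it}$ likewise. The bias coefficients are

$$
B=\operatorname{av}_{it}\operatorname{tr}\Big\{(J_i^a)^{-1}E\Big[\tfrac12(\partial_{aa}\Delta_{it}-U_{it}V^a_{it})+(\partial_a\Delta_{it}-U_{it}\partial_a\ell_{it})\sum_{\tau<t}\partial_a\ell_{i\tau}'\Big]\Big\},
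\tag{4.2}
$$

$$
D=\operatorname{av}_{it}\operatorname{tr}\Big\{(J_t^c)^{-1}E\Big[\tfrac12(\partial_{cc}\Delta_{it}-U_{it}V^c_{it})\Big]\Big\}.
\tag{4.3}
$$

**Theorem 4.3 (Asymptotic distribution of $\widehat\beta$ and $\widehat\delta$).** *Under the conditions of Theorem 4.1(ii) and Assumption 4.3, the sequences $B,D,\sigma$ are bounded, and for every $\epsilon>0$*

$$
\widehat\delta-\delta=\operatorname{av}_{it}U_{it}+\frac BT+\frac DN+O_P(N^{-5/4+\epsilon}).
$$

*If $\liminf\sigma>0$, then*

$$
\sqrt{NT}\,\big(\widehat\delta-\delta-B/T-D/N\big)/\sigma\to_d\mathcal N(0,1).
$$

*The condition on $\sigma$ holds whenever $\Delta$ is a nonzero linear function of $\beta$.*

### 4.3 Bias corrected estimators

Let hats denote evaluation at $\widehat\theta_{it}$. Set $\widehat U_{it}=\widehat z_{it}'\partial\widehat\ell_{it}$, where $\widehat z$ is any solution of the linear system

$$
\operatorname{av}_{it}\big(\partial\widehat\Delta_{it}-\widehat U_{it}\,\partial\widehat\ell_{it}\big)'d_{it}=0\quad\text{for all }d .
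\tag{4.4}
$$

Let $\widehat J_i^a=\operatorname{av}_t\partial_a\widehat\ell_{it}\partial_a\widehat\ell_{it}'$, define $\widehat J_t^c$ likewise, and let $\widehat\sigma^2=\operatorname{av}_{it}\widehat U_{it}^2$. Form $\widehat B$ and $\widehat D$ from (4.2) and (4.3) by inserting these estimates, dropping $E$, and restricting the inner sum to $\tau\ge t-L$. None of these steps refers to the symmetries.

**Theorem 4.4 (Bias correction).** *Let the conditions of Theorem 4.3 hold with $\liminf\sigma>0$, and let $L\to\infty$ with $L=O(N^{1/5})$. Then (4.4) is solvable with probability approaching one, and*

$$
\sqrt{NT}\,\big(\widehat\delta-\widehat B/T-\widehat D/N-\delta\big)/\widehat\sigma\to_d\mathcal N(0,1).
$$

*For linear functions of $\beta$, the corrected estimator is efficient in the sense of the convolution theorem, relative to the local alternatives $\psi^0+d/\sqrt{NT}$ with $\|d\|_\infty$ bounded.*

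## 5 Failure with Degenerate Effects

The additive theory needs no counterpart of Assumption 4.2(v). The general theory does.

Fix an even integer $n\ge6$ and let $N=T$. Let $Y_{it}\in\mathbb C\times\mathbb R\times\mathbb R\cong\mathbb R^4$ be independent and normal, with identity covariance and mean

$$
\big(e^{\mathrm i\alpha_i}-e^{\mathrm i\gamma_t},\ \ \beta+\gamma_t^{\,n},\ \ \beta\big).
$$

Take $\mathcal B=\mathcal A=\mathcal G=[-1,1]$ inside the open domains $(-2,2)$, and let all the true parameters be zero.

All of Assumptions 4.1 and 4.2 hold except thickness, and every $\beta$ is stable. All parameters are identified, including the effects. The sample mean of the last coordinate estimates $\beta$ at rate $\sqrt{NT}$.

**Theorem 5.1 (Slow convergence).** *In this model,*

$$
\lim_{\epsilon\downarrow0}\ \liminf_{N\to\infty}\ P\Big(\widehat\beta-\beta^0\le-\epsilon\,(NT)^{-3n/(8n-4)}\Big)=1 .
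$$

The exponent is $9/22$ for $n=6$ and decreases to $3/8$. No correction of order $1/T+1/N$ can therefore restore $\sqrt{NT}$-consistency.

To see the mechanism, shift all the effects by $\tau$. This is a null direction of $Q$ but not a symmetry, and it costs about $N^2\tau^{2n}$ in log-likelihood. It also rotates the directions along which the $2N$ effects fit the noise, which brings a random gain of order $\sqrt N\,\tau$. The estimator balances the two.

## 6 Concluding Remarks

The bias structure found by FW does not depend on additivity or concavity. In analytic models with continuously distributed effects, it follows at almost every $\beta$ from identification and the regularity of the two one-way problems.

Our results concern a global maximizer over a compact set. We have not studied its computation or its finite-sample performance. Inference that remains valid as the distribution of the effects degenerates is also open, and Theorem 5.1 shows that it needs more than the usual bias correction.

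# Appendix

## A Notation and Auxiliary Bounds

$C$ denotes a generic constant. We write $\xi\prec r$, or $\xi=O_\prec(r)$, if $\xi=O_P(N^\epsilon r)$ for every $\epsilon>0$. Bounds that involve arbitrary vectors $w,d$ are uniform in them. A tilde denotes deviation from the expectation.

An array $e_{it}$ is *admissible* if each entry is a nonrandom function of $(Y_{it},X_{it})$, possibly depending on $i,t,N$, and each moment is bounded uniformly in $i,t,N$.

**Lemma A.1.** *Let $e,e^\dagger$ be admissible scalar arrays and $H$ an admissible array of matrices.*

*(i) We have $\max_i|\operatorname{av}_t\tilde e_{it}|+\max_t|\operatorname{av}_i\tilde e_{it}|\prec N^{-1/2}$, $\operatorname{av}_{it}\tilde e_{it}\prec N^{-1}$ and $\max_{it}|e_{it}|\prec1$. The probability of exceeding these bounds by a factor $N^\epsilon$ decays faster than every power of $N$. They therefore hold simultaneously for polynomially many arrays with common moment bounds.*

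*(ii) $\operatorname{av}_{it}w_{it}'\widetilde H_{it}d_{it}\prec N^{-1/4}\|w\|\|d\|$.*

*(iii) Both $\frac1{NT}\sum_i(\sum_t\tilde e_{it})(\sum_t\tilde e^\dagger_{it})$ and $\frac1{NT}\sum_t(\sum_i\tilde e_{it})(\sum_i\tilde e^\dagger_{it})$ have variance $O(1/N)$.*

*Proof.* Under Assumption 4.2(ii), the covariances of admissible arrays are bounded by a summable function of the lag, and $E|\sum_t\tilde e_{it}|^{2r}\le C_rT^r$ for every integer $r\ge1$ (Doukhan, 1994, Sections 1.2 and 1.4). Part (i) follows from this, Rosenthal's inequality across $i$, and Markov's inequality.

For (ii), the spectral norm of the $N\times T$ matrix $\tilde e$ satisfies

$$
E\|\tilde e\|^4\le\sum_{i,j}E\Big(\sum_t\tilde e_{it}\tilde e_{jt}\Big)^2\le C(NT^2+N^2T).
$$

This bounds the blocks that pair an individual component with a time component. The other blocks are bounded by (i).

In (iii), the first sum has independent terms with second moments $O(T^2)$. For the second, put $\xi_{ij}=\sum_t\tilde e_{it}\tilde e^\dagger_{jt}$. The terms $\xi_{ii}$ are independent with variances $O(T)$. The terms with $i\neq j$ have variances $O(T)$, and two of them are uncorrelated unless they involve the same two individuals. ∎

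## B Symmetries and the Incidental Parameter Hessian

An analytic map on a connected open set vanishes identically if it vanishes on a set of positive measure. We call this the *identity principle*. It has the following consequence.

> **(O)** Assumption 4.1(iii) remains true when $\mathcal G^\circ$, or $\mathcal A^\circ$ in the symmetric statement, is replaced by any subset of positive measure.

By continuity and full support, identities for $s$ or $\partial s$ in $L^2$ are equivalent to the corresponding identities for $f$ or $\partial f$ at every $(y,x)$.

Let $I(\theta)=4\int\partial s\,\partial s'\,d(\lambda_Y\otimes\lambda_X)$, with blocks $I_{aa},I_{ac}$ and so on. Assumption 4.2(ii), and the fact that Kullback–Leibler divergence dominates squared Hellinger distance, give

$$
J_{it}\ge\eta I(\theta^0_{it}),\qquad E[\ell_{it}-\ell_{it}(\theta)]\ge\eta\|s(\theta)-s(\theta^0_{it})\|^2 .
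\tag{B.1}
$$

**Lemma B.1.** *Let $K_1,K_2$ be thick. Let $R_1\subset K_1\times\mathcal A^\circ$ and $R_2\subset K_2\times\mathcal G^\circ$ be compact sets that project onto $K_1$ and $K_2$. Suppose that $s(\beta,a,c)=s(\bar\beta,\bar a,\bar c)$ for all $(a,\bar a)\in R_1$ and $(c,\bar c)\in R_2$. Then $R_1$ and $R_2$ are graphs of homeomorphisms onto thick sets.*

*Proof.* Let $\bar K_1,\bar K_2$ be the second projections. By (O), the map $a\mapsto s(\beta,a,\cdot)|_{K_2}$ is an injective immersion, so its restriction to the compact set $K_1$ has a Lipschitz inverse. Hence, for $(a_1,\bar a_1),(a_2,\bar a_2)\in R_1$,

$$
|a_1-a_2|\le C\sup_{c\in K_2}\|s(\beta,a_1,c)-s(\beta,a_2,c)\|
=C\sup_{\bar c\in\bar K_2}\|s(\bar\beta,\bar a_1,\bar c)-s(\bar\beta,\bar a_2,\bar c)\|\le C|\bar a_1-\bar a_2| .
$$

So $R_1$ defines a Lipschitz map from $\bar K_1$ onto $K_1$. Lipschitz maps between subsets of $\mathbb R^p$ preserve null sets, so $\bar K_1$ has positive measure. The same holds for $\bar K_2$.

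Now (O), applied at $\bar\beta$ with the set $\bar K_2$, shows that $a$ determines $\bar a$. The Lipschitz map is therefore a homeomorphism. It sends nonempty relatively open sets to sets of positive measure, so $\bar K_1$ is thick. The argument for $R_2$ is the same. ∎

**Lemma B.2.** *Let $K\subset\mathbb R^p$ be compact and $h:K\to\mathbb R^p$ continuous. Let $F(\zeta,a,\bar a)$ be Hilbert-valued and analytic near the set $\{(\zeta^*,a,h(a)):a\in K\}$. Suppose that $F=0$ and $\partial_{\bar a}F$ is injective on this set. Then there is an analytic map $H(\zeta,a)$, defined near $\{\zeta^*\}\times K$, such that every zero of $F$ close enough to that set has $\bar a=H(\zeta,a)$.*

*Proof.* On that compact set, the map $(\zeta,a,\bar a)\mapsto(\zeta,a,\partial_{\bar a}\|F\|^2)$ is injective and has an invertible derivative. It is therefore an analytic diffeomorphism on a neighborhood of the set. Let $H(\zeta,a)$ be the last component of its inverse at $(\zeta,a,0)$. ∎

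The next lemma shows that the symmetries locally form a finite-dimensional analytic set.

**Lemma B.3.** *Let $h^*$ be a symmetry at $\beta^*$ on a product $K_1\times K_2$ of thick sets. There exist a Euclidean ball of points $\zeta=(\beta,\chi)$, the zero set $\mathcal Z$ of an analytic function on this ball, and jointly analytic maps $H_1(\zeta,a)$, $H_2(\zeta,c)$ defined for $a,c$ in $\epsilon$-neighborhoods of $K_1,K_2$, with the following properties.*

*(a) For $\zeta\in\mathcal Z$, the pair $H(\zeta,\cdot)$ is a symmetry at $\beta$ on the product of the neighborhoods. For some $\zeta^*=(\beta^*,\chi^*)\in\mathcal Z$ it extends $h^*$.*

*(b) If $h$ is a symmetry at $\beta$ on $K_1\times K_2$, and $(\beta,h)$ is uniformly close enough to $(\beta^*,h^*)$, then $h$ is the restriction of $H(\zeta,\cdot)$ for some $\zeta=(\beta,\chi)\in\mathcal Z$.*

*Proof.* By Lemma B.1, $h_2^*(K_2)$ has positive measure. By (O) and compactness, there are finitely many $c_j\in K_2$ such that $\bar a\mapsto(s(\beta^*,\bar a,h_2^*(c_j)))_j$ has an injective derivative at every point of $h_1^*(K_1)$. Choose points $a_j\in K_1$ symmetrically, and put $\chi_j^*=h_2^*(c_j)$.

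Obtain $H_1$ and then $H_2$ by applying Lemma B.2 to

$$
\big(s(\beta,\bar a,\chi_j)-s(\beta,a,c_j)\big)_j\qquad\text{and}\qquad\big(s(\beta,H_1(\zeta,a_j),\bar c)-s(\beta,a_j,c)\big)_j .
$$

Let $\mathcal Z$ be the zero set of the analytic function

$$
\zeta\mapsto\int_{K_1\times K_2}\|s(\beta,H_1(\zeta,a),H_2(\zeta,c))-s(\beta,a,c)\|^2\,da\,dc .
$$

Part (b) follows from Lemma B.2 with $\chi_j=h_2(c_j)$. In particular, $H(\zeta^*,\cdot)$ extends $h^*$.

If $\zeta\in\mathcal Z$, then by thickness the integrand vanishes on a subset of positive measure of every product of $\epsilon$-balls centered in $K_1\times K_2$. The identity principle gives (a). ∎

**Lemma B.4.** *(a) A continuous solution of (2.3) on a product $K_1\times K_2$ of compact sets of positive measure extends uniquely to an element of $\mathfrak k(\beta)$, and this element is analytic.*

*(b) We have $\dim\mathfrak g(\beta)\le pq$, and (S2) holds almost everywhere. Near a point where (S2) holds, $\mathfrak k(\beta)$ and $\mathfrak g(\beta)$ have bases that are jointly analytic in $\beta$ and the effects.*

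*Proof.* (a) Write (2.3) in terms of $s$, take the inner product with $\partial_as$, and integrate over $K_2$. This gives

$$
u(a)=-\Big[\int_{K_2}I_{aa}\,dc\Big]^{-1}\int_{K_2}\big(I_{a\beta}b+I_{ac}v(c)\big)\,dc .
\tag{B.2}
$$

By (O), the right side is defined and analytic on all of $\mathcal A^\circ$. The symmetric formula extends $v$, and the identity principle extends (2.3). Every element of $\mathfrak k(\beta)$ obeys these formulas, which gives uniqueness.

(b) Fix $\beta^*$ and $a^*$. By Assumption 4.1(iii), there are $p$ points $c_j$ with $\sum_jI_{aa}(\beta^*,a^*,c_j)>0$. This persists for $\beta$ in a ball $\mathcal V$ and $a$ in a closed ball $K_1$. Let $K_2$ be any closed ball in $\mathcal G^\circ$.

Given $\xi=(b,v_1,\dots,v_p)\in\mathbb R^{k+pq}$, define $u$ on $K_1$ by (B.2), with sums over the $c_j$ in place of integrals and $v_j$ in place of $v(c_j)$. Define $v^\xi$ from $u$ by the symmetric version of (B.2), and then $u^\xi$ from $v^\xi$ by (B.2). These functions are linear in $\xi$ and analytic in the other arguments. Consider the quadratic form

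$$
P_\beta(\xi)=\int_{K_1\times K_2}\|b'\partial_\beta s+u^{\xi\prime}\partial_as+v^{\xi\prime}\partial_cs\|^2\,da\,dc+\sum_j|v^\xi(c_j)-v_j|^2 .
$$

The map $\xi\mapsto(b,u^\xi,v^\xi)$ is an isomorphism from $\ker P_\beta$ onto $\mathfrak k(\beta)$, whose inverse evaluates $v$ at the $c_j$. It maps $\ker(P_\beta+|b|^2)$ onto $\mathfrak g(\beta)$, so $\dim\mathfrak g(\beta)\le pq$.

Both forms have matrices that are analytic in $\beta$. Their ranks are therefore maximal outside a relatively closed null subset of $\mathcal V$. Where the rank is locally constant, the kernel has a local analytic basis. Countably many balls $\mathcal V$ cover $\mathcal B^\circ$. ∎

**Proof of Theorem 4.1(i).** By Lemma B.4, only (S1) remains.

First let $K_1,K_2$ be finite unions of closed balls with rational centers and radii. There are countably many such choices. For each, the pairs $(\beta,h)$ with $h$ a symmetry at $\beta$ on $K_1\times K_2$ form a separable metric space. This space is covered by countably many of the neighborhoods in Lemma B.3(b).

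Each associated set $\mathcal Z$ is a countable union of analytic submanifolds, because analytic sets admit stratifications (Bierstone and Milman, 1988). By Sard's theorem, the critical values of the projection $(\beta,\chi)\mapsto\beta$ on each submanifold form a null set. Let $\mathcal E$ be the union of all these null sets.

Take $\beta^*\notin\mathcal E$ and a symmetry at $\beta^*$ on one of these products. It equals $H(\zeta^*,\cdot)$ for a point $\zeta^*$ of a submanifold on which the projection is a submersion at $\zeta^*$. There is thus an analytic local section $\zeta(\beta)\in\mathcal Z$ through $\zeta^*$, and $h_\beta=H(\zeta(\beta),\cdot)$ is the required family.

For general thick sets, Lemma B.3(a) first extends the symmetry to neighborhoods. These contain finite unions of rational balls that cover the sets, which reduces the problem to the previous case. ∎

**Proof of Theorem 4.1(ii).** *Step 1: $\mathfrak k(\beta^0)=\mathfrak g(\beta^0)$.* Suppose not. Lemma B.4(b) gives an analytic family $(b(\beta),u(\beta,\cdot),v(\beta,\cdot))\in\mathfrak k(\beta)$ with $b(\beta^0)\ne0$. By (2.3), $s$ is constant along solutions of

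$$
\dot\beta=b(\beta),\qquad\dot a=u(\beta,a),\qquad\dot c=v(\beta,c).
$$

The path of $a$ does not depend on $c$, nor that of $c$ on $a$. For a short time the flow moves $\beta^0$ and keeps $\{\beta^0\}\times A\times\Gamma$ inside the parameter space. This contradicts identification.

*Step 2: one-way information.* The matrices $\operatorname{av}_tI_{aa}(\beta^0,a,\gamma_t^0)$ converge uniformly on $A$ to $\int I_{aa}\,d\nu$, which is positive definite by (O). The symmetric statement also holds. By (B.1), the inverses of $J_i^a$ and $J_t^c$ are uniformly bounded for large $N$.

*Step 3: the lower bound.* By (2.3), $Q$ annihilates $\mathfrak g_N$. Suppose that, along a subsequence, there are $w\perp\mathfrak g_N$ with $\|w\|=1$ and $Q(w,w)\to0$. Put $r_{it}=w_{it}'\partial s(\theta^0_{it})$. By (B.1), $\operatorname{av}_{it}\|r_{it}\|^2\to0$.

Taking the inner product of $r_{it}$ with $\partial_as$ and averaging over $t$ gives $u_i=\bar u_N(\alpha_i^0)+O(\operatorname{av}_t\|r_{it}\|)$, where

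$$
\bar u_N(a)=-[\operatorname{av}_tI_{aa}]^{-1}\operatorname{av}_t(I_{a\beta}b+I_{ac}v_t)
$$

and $I$ is evaluated at $(\beta^0,a,\gamma_t^0)$. Since $|b|\le1$ and $\operatorname{av}_t|v_t|\le1$, the functions $\bar u_N$ are uniformly bounded and equicontinuous on $A$. The same argument applies to the $v_t$.

By the Arzelà–Ascoli theorem, there are $\bar b$ and continuous functions $\bar u,\bar v$ such that, along a further subsequence,

$$
\operatorname{av}_{it}\big|w_{it}-(\bar b,\bar u(\alpha_i^0),\bar v(\gamma_t^0))\big|^2\to0 .
$$

By weak convergence, $(\bar b,\bar u,\bar v)$ has unit norm in $\mathbb R^k\times L^2(\mu)\times L^2(\nu)$, is orthogonal there to $\mathfrak g(\beta^0)$, and solves (2.3) on $A\times\Gamma$. By Lemma B.4(a) and Step 1, it belongs to $\mathfrak g(\beta^0)$. This is a contradiction. ∎

## C Proofs of Theorems 4.2–4.4

Fix an analytic basis $(0,u^j(\beta,\cdot),v^j(\beta,\cdot))$ of $\mathfrak g(\beta)$ near $\beta^0$. By Lemma B.4(a), we may take it to be orthonormal in $L^2(\mu)\times L^2(\nu)$ at $\beta^0$. Its evaluations $\omega^j$ at $\psi^0$ span $\mathfrak g_N$ and are asymptotically orthonormal.

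### C.1 Consistency up to a symmetry

Place the samples for all $N$ on one probability space.

**Lemma C.1.** *Almost surely, for all large $N$ there is an analytic family $h_\beta$ of symmetries, defined near $\widehat\beta$ on neighborhoods of the estimated effects, with the following property. The image $\check\psi$ of $\widehat\psi$ under $h_{\widehat\beta}$ is an interior solution of (2.2), and $w=\check\psi-\psi^0$ satisfies $w\perp\mathfrak g_N$ and $\|w\|_\infty\to0$.*

*Proof. Step 1: uniform laws.* Almost surely,

$$
\max_i\operatorname{av}_tM_{it}^2+\max_t\operatorname{av}_iM_{it}^2\le C\quad\text{for large }N,
\tag{C.1}
$$

$$
\max_i\sup_{a\in\mathcal A}\big|\operatorname{av}_t\tilde\ell_{it}(\beta^0,a,g_2(\gamma_t^0))\big|\to0\quad\text{for every continuous }g_2:\Gamma\to\mathcal G,
\tag{C.2}
$$

$$
\sup_{\mathcal B\times\mathcal A^N\times\mathcal G^T}\big|\operatorname{av}_{it}\tilde\ell_{it}(\beta,\alpha_i,\gamma_t)\big|\to0,
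\tag{C.3}
$$

and (C.2) also holds with $i$ and $t$ exchanged.

Lemma A.1(i) and the Borel–Cantelli lemma give (C.1). They also give (C.2) for finite grids of $a$ and a countable dense set of maps $g_2$. The Lipschitz bound $M_{it}$ and (C.1) extend it to all $a$ and $g_2$.

For (C.3), take $\epsilon$-grids of $\mathcal B,\mathcal A,\mathcal G$ with at most $n_\epsilon$ points each. Given grid values of $\beta,\gamma_1,\dots,\gamma_T$, call individual $i$ bad if $|\operatorname{av}_t\tilde\ell_{it}(\beta,a,\gamma_t)|>\epsilon$ for some grid value $a$. These events are independent across $i$ and have probability at most $C_\epsilon/T$. The probability that some choice of grid values yields at least $\epsilon N$ bad individuals is therefore at most

$$
n_\epsilon^{T+1}\,2^N\,(C_\epsilon/T)^{\epsilon N},
$$

which is summable in $N$. By (C.1), the bad individuals and the rounding to the grid contribute $O(\epsilon)$. This proves (C.3).

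Fix an outcome at which these statements hold. Consider the infimum of $\|w\|_\infty$ over all families that give $w\perp\mathfrak g_N$, set to infinity if there is none. It suffices to show that every subsequence has a further subsequence along which this infimum tends to zero.

*Step 2: convergence in mean square.* By (2.2), (C.3) and (B.1),

$$
\operatorname{av}_{it}\|s(\widehat\theta_{it})-s(\theta^0_{it})\|^2\to0 .
$$

Pass to a subsequence along which $\widehat\beta\to\bar\beta$ and the empirical distributions of the pairs $(\alpha_i^0,\widehat\alpha_i)$ and $(\gamma_t^0,\widehat\gamma_t)$ converge weakly. The supports of the two limits satisfy the hypotheses of Lemma B.1. They are thus graphs of homeomorphisms $g_1,g_2$ onto thick sets.

Identification gives $\bar\beta=\beta^0$. Weak convergence gives $\operatorname{av}_t|\widehat\gamma_t-g_2(\gamma_t^0)|^2\to0$, and likewise for $\widehat\alpha_i$.

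*Step 3: uniform convergence.* The estimate $\widehat\alpha_i$ maximizes $a\mapsto\operatorname{av}_t\ell_{it}(\widehat\beta,a,\widehat\gamma_t)$. By Step 2, (C.1) and (C.2), this function differs from $\operatorname{av}_tE\ell_{it}(\beta^0,a,g_2(\gamma_t^0))$ by $o(1)$, uniformly in $i$ and $a$. The point $a=g_1(\alpha_i^0)$ yields the true densities. Comparing with it and using (B.1), we obtain

$$
\max_i\ \int\big\|s(\beta^0,\widehat\alpha_i,g_2(c))-s(\beta^0,g_1(\alpha_i^0),g_2(c))\big\|^2\,d\nu(c)\to0 .
$$

Here the average over $t$ has been replaced by its limit, to which it converges uniformly on $\mathcal A^2$. By (O), this continuous function on $\mathcal A^2$ vanishes only on the diagonal. Hence $\max_i|\widehat\alpha_i-g_1(\alpha_i^0)|\to0$, and likewise for the time effects.

*Step 4: normalization.* The pair $(g_1^{-1},g_2^{-1})$ is a symmetry at $\beta^0$ on thick sets. Extend it by (S1) and apply it at $\widehat\beta$. This moves all the estimated effects to within $o(1)$ of their true values.

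Next apply the time-one flow of $\sum_j\xi_j(u^j,v^j)(\widehat\beta,\cdot)$, for a small vector $\xi$, and call the result $\psi(\xi)$. The continuous map $F(\xi)=(\langle\psi(\xi)-\psi^0,\omega^j\rangle)_j$ satisfies

$$
F(\xi)=\xi+O(|\xi|^2)+o(1)
$$

uniformly near zero. So $\xi\mapsto\xi-F(\xi)$ maps a closed ball of radius $o(1)$ into itself, and Brouwer's theorem gives a zero of $F$ in that ball.

The corresponding $\check\psi=\psi(\xi)$ has $w\perp\mathfrak g_N$ and $\|w\|_\infty\to0$. It is interior by Assumption 4.2(iv), and it has the same likelihood as $\widehat\psi$. ∎

The remaining arguments are pathwise inequalities in terms of measurable quantities, so the measurability of $\check\psi$ plays no role.

### C.2 Proof of Theorem 4.2

Write $w=(b,u,v)$ and $S(d)=\operatorname{av}_{it}\partial\ell_{it}'d_{it}$. By Lemma A.1(i), $S(d)\prec N^{-1/2}\|d\|$. By (C.1), $\operatorname{av}_{it}M_{it}^2|d_{it}|^2\le C\|d\|^2$.

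*Rates.* Since $\check\psi$ is a maximizer and $E\partial^2\ell_{it}=-J_{it}$, a Taylor expansion and Lemma A.1(ii) give

$$
0\le S(w)-\tfrac12Q(w,w)+\big(O_\prec(N^{-1/4})+C\|w\|_\infty\big)\|w\|^2 .
$$

Theorem 4.1(ii) and Lemma C.1 then yield $\|w\|\prec N^{-1/2}$. The first order condition for $\alpha_i$ reads

$$
0=\operatorname{av}_t\partial_a\ell_{it}-(J_i^a+o_P(1))u_i+O(\|w\|),
$$

uniformly in $i$. Together with its analog for $\gamma_t$, it gives $\|w\|_\infty\prec N^{-1/2}$.

*Linearization.* Expanding all the first order conditions now gives

$$
S(d)-Q(w,d)\prec N^{-3/4}\|d\|.
\tag{C.4}
$$

Let $w^*=(0,u^*,v^*)$. In $S(d)-Q(w^*,d)$, the terms involving $J_i^a$ and $J_t^c$ cancel the scores of the effects. The remaining coefficients of the components of $d$ are

$$
\operatorname{av}_{it}\big(\partial_\beta\ell_{it}-J_{it}^{\beta a}u_i^*-J_{it}^{\beta c}v_t^*\big),\qquad-\operatorname{av}_tJ_{it}^{ac}v_t^*,\qquad-\operatorname{av}_iJ_{it}^{ca}u_i^* ,
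$$

where superscripts denote blocks. Each is an average over the whole panel of a centered admissible array, so all are $O_\prec(N^{-1})$ uniformly. The same is true of $\langle w^*,\omega^j\rangle$.

Let $d$ be the projection of $w-w^*$ on $\mathfrak g_N^\perp$. Then $\|w-w^*-d\|\prec N^{-1}$, and by (C.4)

$$
c_0\|d\|^2\le Q(w-w^*,d)\prec N^{-3/4}\|d\| .
$$

Therefore

$$
\|w-w^*\|\prec N^{-3/4}.
\tag{C.5}
$$

*Uniformity.* With (C.5), the first order condition for $\alpha_i$ becomes

$$
J_i^a(u_i-u_i^*)=\frac1{NT}\sum_{j,t}\partial_{ac}\ell_{it}\,(J_t^c)^{-1}\partial_c\ell_{jt}+O_\prec(N^{-3/4}),
$$

uniformly in $i$. The terms with $j=i$ contribute $O_\prec(N^{-1})$. So do the others, by Lemma A.1(i) applied conditionally on the data of individual $i$, since $\max_{it}M_{it}\prec1$.

For the time effects, the corresponding sum is

$$
\frac1{NT}\sum_{i,\tau}\partial_{ca}\ell_{it}\,(J_i^a)^{-1}\partial_a\ell_{i\tau}.
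$$

Its mean is $O(1/T)$ by the covariance bound. It is an average over $i$ of independent terms whose $L^r$ norms are $O(T^{-1/2})$ for every $r$. By Rosenthal's inequality it is $O_\prec(N^{-1})$ uniformly in $t$. This proves the expansion.

The scores are martingale differences in $t$ with bounded moments, and their average outer product is $J_i^a+o_P(1)$. Normality of $u_i^*$ follows from the martingale central limit theorem. Normality of $v_t^*$ follows from Lyapunov's theorem. ∎

### C.3 Proof of Theorem 4.3

Differentiating the invariance of $\Delta$ along flows shows that $\Lambda$ vanishes on $\mathfrak g_N$. By Theorem 4.1(ii), (4.1) has a solution $z\perp\mathfrak g_N$ with $\|z\|\le C$. Other solutions differ from it by elements of $\mathfrak g_N$, which do not change $U_{it}$. The equations of (4.1) for a single effect, together with the bounds on $(J_i^a)^{-1}$ and $(J_t^c)^{-1}$, give $\|z\|_\infty\le C$. Thus $U_{it}$ is admissible, and $B,D,\sigma$ are bounded.

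Put $U_{it}(\theta)=z_{it}'\partial\ell_{it}(\theta)$ and $G_{it}(\theta)=\Delta_{it}(\theta)+U_{it}(\theta)$. Invariance and the first order conditions give $\widehat\delta=\operatorname{av}_{it}G_{it}(\check\theta_{it})$. Equation (4.1) says that $\operatorname{av}_{it}E[\partial G_{it}]'d_{it}=0$ for every $d$. Hence

$$
\widehat\delta-\delta=\operatorname{av}_{it}\Big[U_{it}+\widetilde{\partial G}_{it}'w_{it}+\tfrac12w_{it}'\,\partial^2G_{it}\,w_{it}\Big]+O_\prec(N^{-3/2}).
$$

By Lemma A.1 and (C.5), replacing $\partial^2G_{it}$ by its mean and $w$ by $w^*$ costs $O_\prec(N^{-5/4})$. The cross term $\operatorname{av}_iu_i^{*\prime}\operatorname{av}_tE[\partial_{ac}G_{it}]v_t^*$ is $O_\prec(N^{-3/2})$, because the inner average is uniformly $O_\prec(N^{-1})$. Besides $\operatorname{av}_{it}U_{it}$, what remains is

$$
\operatorname{av}_{it}\Big[\widetilde{\partial_aG}_{it}'u_i^*+\tfrac12u_i^{*\prime}E[\partial_{aa}G_{it}]u_i^*\Big]+\operatorname{av}_{it}\Big[\widetilde{\partial_cG}_{it}'v_t^*+\tfrac12v_t^{*\prime}E[\partial_{cc}G_{it}]v_t^*\Big].
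$$

By Lemma A.1(iii), each average is within $O_P(N^{-3/2})$ of its mean. Since the scores are martingale differences, $Eu_i^*u_i^{*\prime}=(TJ_i^a)^{-1}$, and the first mean equals

$$
\frac1T\operatorname{av}_{it}\operatorname{tr}\Big\{(J_i^a)^{-1}E\Big[\partial_aG_{it}\sum_{\tau\le t}\partial_a\ell_{i\tau}'+\tfrac12\partial_{aa}G_{it}\Big]\Big\}.
\tag{C.6}
$$

Differentiate $\int z_{it}'\partial f\,d\lambda_Y=0$ once and twice in $a$. This shows that both

$$
\partial_aU_{it}+U_{it}\partial_a\ell_{it}\qquad\text{and}\qquad\partial_{aa}U_{it}+\partial_aU_{it}\partial_a\ell_{it}'+\partial_a\ell_{it}\partial_aU_{it}'+U_{it}V_{it}^a
$$

have mean zero given $X_{it}$ and the past. Also $E[\partial_a\Delta_{it}\partial_a\ell_{it}']=0$. Substituting these identities turns (C.6) into $B/T$. In the same way the second mean is $D/N$, with no lagged terms because individuals are independent.

The variables $T^{-1/2}\sum_tU_{it}$ are independent and centered, have bounded fourth moments, and have average variance $\sigma^2$. Lyapunov's theorem gives the normal limit.

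Finally, if $\Delta=r'\beta$ with $r\ne0$, take $d=(r,0,0)$. The Cauchy–Schwarz inequality gives $|r|^4=Q(z,d)^2\le\sigma^2Q(d,d)\le C\sigma^2|r|^2$. ∎

### C.4 Proof of Theorem 4.4

*Invariance.* Two solutions of (4.4) give the same $\widehat U_{it}$, as one sees by taking $d$ equal to their difference.

The map $(\beta,a,c)\mapsto(\beta,h_{1,\beta}(a),h_{2,\beta}(c))$ from Lemma C.1 preserves $f$ and $\Delta$. Its Jacobians $\partial_ah_1$ and $\partial_ch_2$ are invertible, by the chain rule and (O). Its derivative therefore acts as a linear bijection on the vectors $d$. So (4.4) is solvable at $\widehat\psi$ exactly when it is solvable at $\check\psi$, and $\widehat U_{it}$ is the same at both points.

In the trace defining $\widehat B$, the Jacobians cancel. The second derivatives of $h_1$ add terms proportional to $\operatorname{av}_t(\partial_a\widehat\Delta_{it}-\widehat U_{it}\partial_a\widehat\ell_{it})$, which vanish by (4.4). The same holds for $\widehat D$. We may therefore evaluate all the statistics at $\check\psi$.

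*Consistency.* Write (4.4) as $\widehat Q(\widehat z,d)=\widehat\Lambda(d)$. By Lemma A.1 and $\|w\|_\infty\prec N^{-1/2}$, both $\widehat Q-Q$ and $\widehat\Lambda-\Lambda$ are $O_\prec(N^{-1/4})$ in operator norm.

Let $\check\omega^j$ be the basis of $\mathfrak g(\widehat\beta)$ evaluated at $\check\psi$. Both $\widehat Q$ and $\widehat\Lambda$ annihilate these vectors exactly. Since $\|\check\omega^j-\omega^j\|\to0$, they span a complement of $\mathfrak g_N^\perp$. It thus suffices to solve (4.4) on $\mathfrak g_N^\perp$, where Theorem 4.1(ii) gives a solution with $\|\widehat z-z\|\prec N^{-1/4}$.

It follows that $\operatorname{av}_{it}(\widehat U_{it}-U_{it})^2\prec N^{-1/2}$. All the other estimated factors in $\widehat B$ and $\widehat D$ are uniformly within $O_\prec(N^{-1/2})$ of their values at the truth. Replacing the estimates by those values changes $\widehat B$ by $O_\prec(LN^{-1/4})=o_P(1)$.

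Each of the resulting $L+1$ lag terms is an average over $i$ of independent variables with bounded variance. Taking expectations thus costs $O_P(LN^{-1/2})$. The omitted lags contribute $o(1)$ by the covariance bound. Hence $\widehat B-B=o_P(1)$. The same steps give $\widehat D-D=o_P(1)$ and $\widehat\sigma-\sigma=o_P(1)$, and Theorem 4.3 gives the limit.

*Efficiency.* Hold fixed the conditional law of the covariates given the past. By a Taylor expansion, the log-likelihood ratio of $\psi^0+d/\sqrt{NT}$ against $\psi^0$ is

$$
\sqrt{NT}\,S(d)-\tfrac12Q(d,d)+o_P(1).
$$

By Le Cam's third lemma, $\sqrt{NT}$ times the corrected estimator shifts by $Q(z,d)=\Lambda(d)$. This is also the shift in the scaled target, so the estimator is regular.

In the one-dimensional submodel with direction $z$, the convolution theorem (van der Vaart, 1998) gives the variance bound $\Lambda(z)^2/Q(z,z)=\sigma^2$, which the estimator attains. Where these quantities do not converge, the argument applies along subsequences. ∎

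## D Proof of Theorem 5.1

Write $Y=(Y^1,Y^2,Y^3)$, and let bars denote averages. Define

$$
x_i=\bar Y^1_{i\cdot}-\bar Y^1,\qquad y_t=\bar Y^1-\bar Y^1_{\cdot t},\qquad\zeta_t=\bar Y^2_{\cdot t}-\bar Y^2 .
$$

These are uniformly $O_\prec(N^{-1/2})$, and the grand means are $O_P(N^{-1})$.

For given effects, put $m_1=\operatorname{av}_ie^{\mathrm i\alpha_i}$, $m_2=\operatorname{av}_te^{\mathrm i\gamma_t}$ and $\rho=\operatorname{av}_t\gamma_t^n\in[0,1]$. With probability approaching one, the optimal $\beta$ is $(\bar Y^2+\bar Y^3-\rho)/2$. By the two-way analysis of variance, the estimated effects minimize

$$
\begin{aligned}
R={}&N\sum_i|x_i+m_1-e^{\mathrm i\alpha_i}|^2+N\sum_t|y_t+m_2-e^{\mathrm i\gamma_t}|^2+N^2|\bar Y^1-m_1+m_2|^2\\
&+N\sum_t\big[(\gamma_t^n-\rho)^2-2\zeta_t(\gamma_t^n-\rho)\big]+\tfrac12N^2(\rho-\bar Y^2+\bar Y^3)^2 .
\end{aligned}
$$

Call the five terms $R_1,\dots,R_5$. Set $\tau_0=N^{-3/(4n-2)}$ and $k_N=\sqrt N\tau_0=N^2\tau_0^{2n}$, so that $k_N\ge N^{4/11}$.

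*Step 1: the estimated effects are clustered.* The fitted means lie in the space of additive arrays, which has dimension $O(N)$, and they fit at least as well as zero. Their sum of squares is therefore $O_P(N)$. It follows that some column mean of the residuals is $O_\prec(N^{-1/2})$.

Each $\widehat\gamma_t$ gives a point on the curve $\gamma\mapsto(e^{\mathrm i\gamma},\gamma^n)$ nearest to $(\widehat m_1-\bar Y^1_{\cdot t},\ \bar Y^2_{\cdot t}-\widehat\beta)$. These target points are all within $O_\prec(N^{-1/2})$ of each other, and one of them is within $O_\prec(N^{-1/2})$ of the curve. Hence the $\widehat\gamma_t$ are all within $O_\prec(N^{-1/2})$ of each other. The same argument applies to the $\widehat\alpha_i$.

Consider any configuration that is clustered in this sense, and let $\tau_j=\arg m_j$. Then $1-|m_j|\prec N^{-1}$. If also $|\tau_2|\le C\tau_0$, then $\gamma_t^n-\rho\prec\tau_0^{n-1}N^{-1/2}$, and so

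$$
R_4\prec N\tau_0^{n-1}=k_N\,N^{-(n-5)/(4n-2)},\qquad\text{which gives }R_4=o_P(k_N).
\tag{D.1}
$$

*Step 2: the gain from rotation.* Let $m=\varrho e^{\mathrm i\tau}$ with $\varrho-1\prec N^{-1}$, and write $x_ie^{-\mathrm i\tau}=\xi_i+\mathrm i\chi_i$. Uniformly in $i$ and $\tau$,

$$
(|x_i+m|-1)^2=\xi_i^2+2(\varrho-1)\xi_i+\xi_i\chi_i^2+O_\prec(N^{-2}).
$$

We have $\sum_i\xi_i=0$. The sum $\sum_i\xi_i\chi_i^2$ is a bounded linear combination of the four sums of cubic monomials in $(\operatorname{Re}x_i,\operatorname{Im}x_i)$. Each of these is $O_\prec(N^{-1})$, because odd Gaussian moments vanish and subtracting $\bar Y^1$ changes each monomial by $O_\prec(N^{-2})$. Thus

$$
N\sum_i(|x_i+m|-1)^2=P_1(\tau)+O_\prec(1),\qquad P_1(\tau)=\frac N2\sum_i\big[|x_i|^2+\operatorname{Re}(x_i^2e^{-2\mathrm i\tau})\big].
\tag{D.2}
$$

Define $P_2$ from the $y_t$ in the same way, and let $P=P_1+P_2$. The first two derivatives of $P_1$ and $P_2$ are uniformly $O_P(\sqrt N)$. Moreover,

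$$
G:=P'(0)/\sqrt N=\sqrt N\,\operatorname{Im}\Big(\sum_ix_i^2+\sum_ty_t^2\Big)
$$

has a nondegenerate normal limit, since the $x_i$ are independent of the $y_t$.

*Step 3: a lower bound at the estimator.* Fix $\epsilon>0$ and consider the event $\widehat\rho\le(\epsilon\tau_0)^n$. On it, Step 1 gives $|\widehat\tau_2|\le(\epsilon+o_P(1))\tau_0$.

Each summand of $R_1$ and $R_2$ is at least a squared distance to the unit circle. Hence (D.2) gives $R_j\ge P_j(\widehat\tau_j)-O_\prec(1)$ for $j=1,2$. Also

$$
R_3\ge N^2(\widehat\tau_1-\widehat\tau_2)^2/C-O_\prec(1),
$$

which absorbs the difference $P_1(\widehat\tau_1)-P_1(\widehat\tau_2)$. Using (D.1) and $R_5\ge0$, we obtain

$$
R(\widehat\alpha,\widehat\gamma)\ge P(0)-k_N\big(\epsilon|G|+o_P(1)\big).
$$

*Step 4: a competitor.* Take $\tau=-2\epsilon\tau_0\operatorname{sign}(G)$, $\alpha_i=\arg(x_i+e^{\mathrm i\tau})$ and $\gamma_t=\arg(y_t+e^{\mathrm i\tau})$.

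Since $\sum_ix_i=\sum_ty_t=0$, both $m_1$ and $m_2$ equal $e^{\mathrm i\tau}+O_\prec(N^{-1})$. So $R_3\prec1$. Centering reduces a sum of squares, so $R_1\le N\sum_i(|x_i+e^{\mathrm i\tau}|-1)^2$, and similarly for $R_2$. Finally, $R_5=k_N((2\epsilon)^{2n}/2+o_P(1))$. By (D.1) and (D.2),

$$
R(\alpha,\gamma)\le P(0)-k_N\big(2\epsilon|G|-(2\epsilon)^{2n}/2-o_P(1)\big).
$$

Comparing Steps 3 and 4, the event $\widehat\rho\le(\epsilon\tau_0)^n$ forces $|G|\le(2\epsilon)^{2n-1}+o_P(1)$. The upper limit of its probability therefore tends to zero with $\epsilon$. The theorem follows because $\widehat\beta=-\widehat\rho/2+O_P(N^{-1})$, and $\tau_0^n=(NT)^{-3n/(8n-4)}$ is of larger order than $N^{-1}$. ∎

## References

Asimow, L. and B. Roth (1978). The rigidity of graphs. *Transactions of the American Mathematical Society* 245.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77.

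Bierstone, E. and P. Milman (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS* 67.

Bolker, E. and B. Roth (1980). When is a bipartite graph a rigid framework? *Pacific Journal of Mathematics* 90.

Bonhomme, S., K. Jochmans and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Chen, M., I. Fernández-Val and M. Weidner (2021). Nonlinear factor models for network and panel data. *Journal of Econometrics* 220.

Chen, Y., Y. Chen and H. Zhang (2026). Model-based learning of latent Euclidean embedding from relational data. arXiv:2611.00765.

Connelly, R. (2005). Generic global rigidity. *Discrete and Computational Geometry* 33.

Doukhan, P. (1994). *Mixing: Properties and Examples*. Springer.

Fernández-Val, I. and M. Weidner (2016). Individual and time effects in nonlinear panel models with large N, T. *Journal of Econometrics* 192.

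Fernández-Val, I. and M. Weidner (2018). Fixed effects estimation of large-T panel data models. *Annual Review of Economics* 10.

Freeman, H. and D. Kristensen (2026). Inference on linear regressions with two-way unobserved heterogeneity. arXiv:2605.06491.

Hahn, J. and G. Kuersteiner (2011). Bias reduction for dynamic nonlinear panel models with fixed effects. *Econometric Theory* 27.

Hahn, J. and W. Newey (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica* 72.

Leng, X., J. Mao and Y. Sun (2023). Debiased inference for dynamic nonlinear panels with multi-dimensional heterogeneities. arXiv:2305.03134.

Li, J., S. Wu, C. Cui, G. Xu and J. Zhu (2023). Statistical inference on latent space models for network data. arXiv:2312.06605.

Rothenberg, T. (1971). Identification in parametric models. *Econometrica* 39.

Shalizi, C. and D. Asta (2017). Consistency of maximum likelihood for continuous-space network models I. arXiv:1711.02123.

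van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, F. (2022). Maximum likelihood estimation and inference for high dimensional generalized factor models with application to factor-augmented regressions. *Journal of Econometrics* 229.

Yan, Z., Z. Zhang, M. Chen, J. Li and I. Fernández-Val (2026). Robust priors in nonlinear panel models with individual and time effects. arXiv:2604.03663.
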